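\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[a4paper,margin=1.1in]{geometry}

\newtheorem{maintheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Entropy Dampening on Expanders and Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Entropy dampening is a choice of distributions for simulated tempering and
swapping that removes the first order transition of the mean-field Potts
model. The distributions make sense on any graph, and we ask what they do
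when the graph is sparse.

On good $d$-regular expanders, at inverse temperatures of order $1/d$, we
show that both algorithms mix polynomially except in one window. The window
begins at the mean-field critical point and is twice as wide as the distance
from there to the critical point of the graph. Inside it we find the
logarithm of the mixing time to leading order. On lattices, dampening can
create a first order transition. Between the mean-field and the true critical
points both algorithms need $e^{\Omega(n)}$ steps, although in two dimensions
the fixed temperature chain needs only $O(n\ln n)$.
\end{abstract}

\maketitle

\section{Introduction}

Local Markov chains converge slowly when the target distribution has well
separated modes. {\em Simulated tempering} \cite{MP} and {\em swapping}
\cite{Gey} address this by linking the target to an easy distribution through
a sequence of intermediate ones. Whether they succeed depends on how the
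weights of the modes change along the sequence.

Madras and Zheng \cite{MZ} proved that the usual sequence, obtained by raising
the temperature, works for the mean-field Ising model. Bhatnagar and Randall
\cite{BR04,BR} proved that it fails for the mean-field 3-state Potts model,
whose phase transition is of first order. Woodard, Schmidler and Huber
\cite{WSH1,WSH2} then gave general conditions for both kinds of behavior, in
terms of the persistence of modes along the sequence.

Bhatnagar and Randall also proposed a remedy, which they called {\em entropy
dampening}. As the energy is turned down, each configuration is divided by a
growing power of the number of configurations with the same color counts.
They proved polynomial mixing of the resulting {\em Flat-swap} chain for the
mean-field Ising model in a field, and of the {\em Flat-tempering} chain for
the mean-field 3-state Potts model. Recently Rudzis \cite{Rud} obtained a
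polynomial relaxation time for swapping on the mean-field Potts model with any
number of colors, also using distributions modified by the entropy.

These results concern the complete graph, where the energy is a function of
the color counts. The dampening factor, however, does not mention the graph,
and the same two algorithms can be run on any graph. Do they still work? We
know of no earlier treatment of this question.

We find that the answer is governed by the error of the mean-field
approximation. Near its start, the dampened sequence favors the phase
predicted by mean-field theory, whatever the graph. At its end it favors the
true phase. One might therefore expect slow mixing exactly when the two
disagree. On expanders, including random regular graphs of large constant
degree, we show that the chains are indeed slow at these temperatures, but
also in an adjacent interval of the same length where the prediction is
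correct. At the other inverse temperatures of order $1/d$ they mix
polynomially from every starting state. On lattices we show that both chains
take time exponential in the volume whenever mean-field theory predicts order
and the model is subcritical. This includes models that have no first order
transition.

Other sampling algorithms are known on expanders, for example for the Ising
model \cite{KLR} and for the Potts model with many colors \cite{Car}. Our
subject is the behavior of the two dampened chains. We borrow the Gaussian
decomposition of Bauerschmidt and Bodineau \cite{BB} (see also \cite{EKZ}),
and, as in \cite{KLR}, we write a measure on an expander as a mixture of weakly
interacting models with external fields. The correction to mean-field theory
that determines the window is the second order term of Plefka's expansion
\cite{Ple}. We prove the version that we need.

Sections \ref{sec:prelim} and \ref{sec:chains} define the model and the
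chains, and Section \ref{sec:results} states the theorems. In Section
\ref{sec:gap} we bound the spectral gaps by the weights of the modes. We apply
these bounds to expanders in Section \ref{sec:exp} and to lattices in Section
\ref{sec:lattice}.

\section{The Potts Model and Markov Chains}\label{sec:prelim}

Fix $q\ge3$, and let $G=(V,E)$ be a simple $d$-regular graph on $n$ vertices.
For $x\in\Omega=\{1,\dots,q\}^V$ let $H(x)$ be the number of monochromatic
edges. The {\em Gibbs distribution} is $\pi_\beta(x)=e^{\beta H(x)}/Z(\beta)$,
and we put $B=\beta d$. Let $\sigma=\sigma(x)$ be the vector of color counts,
let $p=p(x)=\sigma/n$, and let $\Omega_\sigma$ be the set of configurations with
counts $\sigma$. Its size is the multinomial coefficient $\binom n\sigma$. We
write $x\sim x'$ if $x$ and $x'$ differ at one vertex.

Throughout, $B$ lies in a fixed interval $[1/B_0,B_0]$ and $n$ is large. We
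write $a\lesssim b$ for $a\le n^{O(1)}b$, and $a\approx b$ if also
$b\lesssim a$. The letter $c$ denotes positive constants which may change from
line to line. Norms are Euclidean or operator norms.

\subsection{Markov chains}
For a chain $P$ reversible with respect to $\nu$, the spectral gap $\Gap$ is
the infimum over nonconstant $f$ of the ratio of the Dirichlet form
$\frac12\sum_{x,x'}\nu(x)P(x,x')(f(x)-f(x'))^2$ to $\Var_\nu f$. The {\em mixing
time} $\tau$ is the time needed to come within total variation distance $1/4$
of $\nu$ from the worst starting state. Our chains hold with probability at
least $1/(2q)$ and satisfy $\ln(1/\min\nu)\lesssim1$. Hence
$\tau\approx1/\Gap$ by \cite[Chapter 12]{LPW}. For a positive measure $\nu$ on
$\Omega$ we put
\[
\cE_\nu(g)=\sum_{\{x,x'\}:\,x\sim x'}\min(\nu(x),\nu(x'))\,(g(x)-g(x'))^2 .
\]

\subsection{Mean-field theory}
On the simplex of probability vectors in $\mathbb R^q$ define
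\[
S(p)=-\sum_ap_a\ln p_a,\qquad F(p)=S(p)+\tfrac B2|p|^2,\qquad F_{\max}=\max_pF(p).
\]
Let $u$ be the uniform vector and $T=\{h\in\mathbb R^q:\sum_ah_a=0\}$.
Derivatives of functions on the simplex are taken along $T$.

\begin{theorem}[Ellis and Wang \cite{EW}]\label{thm:EW}
Let $B_c=\frac{2(q-1)}{q-2}\ln(q-1)$. For $B<B_c$ the only global maximum of
$F$ is $u$. For $B>B_c$ the global maxima are the $q$ permutations of a vector
$p^o=p^o(B)$. At $B_c$ they are $u$ and the $q$ permutations of
$p^o=(\frac{q-1}q,\frac1{q(q-1)},\dots,\frac1{q(q-1)})$. Every global maximum
is interior and has negative definite Hessian.
\end{theorem}

To compare $G$ with the complete graph, let $A$ be its adjacency matrix, let
$X_v\in\mathbb R^q$ be the basis vector of the color $x_v$, and set
\[
R=\frac Ad-\frac{\mathbf 1\mathbf 1^{\mathsf T}-I}{n-1},\qquad
Q(x)=\sum_{v,w}R_{vw}\langle X_v,X_w\rangle .
\]
The matrix $R$ has zero diagonal and zero row sums. By symmetry, $Q$ therefore
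has average zero on each $\Omega_\sigma$. Since
$\binom n\sigma\approx e^{nS(p)}$,
\begin{equation}\label{eq:Phi}
\Phi(x):=\beta H(x)+\ln\binom n\sigma=nF(p)+\tfrac B2Q(x)+O(\ln n).
\end{equation}

\section{Tempering and Swapping with Entropy Dampening}\label{sec:chains}

For $0\le\theta\le1$, the entropy dampening distribution of \cite{BR} is
\[
\rho_\theta(x)=\frac{W_\theta(x)}{Z_\theta},\qquad
W_\theta(x)=e^{\theta\beta H(x)}\binom n\sigma^{\theta-1}
=\binom n\sigma^{-1}e^{\theta\Phi(x)} .
\]
Thus $\rho_1=\pi_\beta$, and $Z_0\approx1$. Fix $M$ with $n\le M\le n^{O(1)}$,
and write $\rho^{(i)}=\rho_{i/M}$ and $Z^{(i)}=Z_{i/M}$.

The {\em Flat-tempering} chain has states $(x,i)$ with $0\le i\le M$ and
stationary distribution $\rho^{(i)}(x)/(M+1)$. The {\em Flat-swap} chain has
states $(x_0,\dots,x_M)$ and stationary distribution $\prod_i\rho^{(i)}(x_i)$.
Each chain proposes one of two kinds of move, with probability $1/2$ each, and
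accepts it by the Metropolis rule.

\smallskip
\noindent$\bullet$ A {\bf level move} gives a uniformly random vertex a
uniformly random color. In Flat-swap it is applied at a uniformly random
level.

\smallskip
\noindent$\bullet$ A {\bf temperature move}, in Flat-tempering, changes $i$ to
$i\pm1$ with equal probabilities, and is rejected if it leaves the range. Its
counterpart in Flat-swap is a {\bf swap move}, which exchanges the
configurations at a uniformly random pair of adjacent levels.

\smallskip
Flat-swap can be implemented without knowing the constants $Z_\theta$. Because
$0\le\Phi\le O(n)$ and $M\ge n$,
\begin{equation}\label{eq:adjacent}
\rho_\theta(x)/\rho_{\theta'}(x)=e^{O(1)}\quad\text{and}\quad
Z_\theta/Z_{\theta'}=e^{O(1)}\qquad\text{if }|\theta-\theta'|\le1/M .
\end{equation}
Also, $W_\theta(\Omega_\sigma)$ is the average of $e^{\theta\Phi}$ over
$\Omega_\sigma$. Jensen's inequality and \eqref{eq:Phi} give, on every regular
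graph,
\begin{equation}\label{eq:jensen}
W_\theta(\Omega_\sigma)\gtrsim e^{\theta nF(p)},\qquad
Z_\theta\gtrsim e^{\theta nF_{\max}} .
\end{equation}

\section{Results for Expanders and Lattices}\label{sec:results}

Call $G$ a {\em $\delta$-expander} if all eigenvalues of $A$ but the first lie
in $[-\delta d,\delta d]$. The degree may be constant or may grow with $n$. For
fixed $d$, a random $d$-regular graph is with high probability an
$O(d^{-1/2})$-expander \cite{Fri}. We measure the temperature by the number $y$
defined by
\begin{equation}\label{eq:y}
\beta d=B_c+y\,\frac{B_c^2}{2(q-1)d}.
\end{equation}
The mean-field transition is at $y=0$. We will see that the ordered and
disordered phases of $\pi_\beta$ exchange dominance at $y=1$, to leading order.
This agrees with the known transition point
$e^\beta=(q-2)/((q-1)^{1-2/d}-1)$ of random regular graphs \cite{GSVY}.

In the first two theorems, the constants depend only on $q$, $B_0$ and the
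polynomial bound on $M$.

\begin{maintheorem}\label{thm:fast}
There are $\delta_0,C_0>0$ with the following property. Let $G$ be a
$\delta$-expander with $\delta\le\delta_0$, and let $1/B_0\le\beta d\le B_0$. If
$y\le0$ or $y\ge2+C_0\delta$, then Flat-tempering and Flat-swap for the
$q$-state Potts model on $G$ have mixing time $n^{O(1)}$.
\end{maintheorem}

For comparison, the Gibbs weights on $G$ are within a factor $e^{O(\delta n)}$ of
the mean-field weights. So the exponential bottlenecks of ordinary tempering at
low temperature \cite{BR,WSH2} remain when $\delta$ is small. The next theorem
shows that the window left out of Theorem \ref{thm:fast} cannot be removed.

\begin{maintheorem}\label{thm:window}
For $G$ and $\beta$ as in Theorem \ref{thm:fast} and $0\le y\le3$, the mixing
time of each of the two chains satisfies
\[
\ln\tau=\frac{\ln^2(q-1)}{4q}\cdot\frac nd\,
\Big[\big(1-|y-1|\big)_+^2+O(\delta)\Big]+O(\ln n).
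\]
\end{maintheorem}

To leading order, the slowdown is thus symmetric about the transition point of
the graph. For $B_0>B_c$ and small $\delta$, the two theorems show that entropy
dampening is polynomial over the whole range of $\beta$ if and only if
$d=\Omega(n/\ln n)$.

Now let $G$ be the torus $(\mathbb Z/L\mathbb Z)^D$, so that $n=L^D$ and $d=2D$.
Let $\beta_c(D)$ be the critical point of the $q$-state Potts model on
$\mathbb Z^D$, with $\beta_c(1)=\infty$.

\begin{maintheorem}\label{thm:lattice}
Let $q\ge3$, $D\ge1$ and $B_c/(2D)<\beta<\beta_c(D)$. There is $c>0$ such that,
for all large $L$, Flat-tempering and Flat-swap on the torus have mixing time
at least $e^{cn}$.
\end{maintheorem}

For $D=2$ we have $\beta_c=\ln(1+\sqrt q)$ \cite{BDC}. The interval is then
nonempty for every $q\ge3$, because
\[
\frac{B_c}4=\frac{\ln(q-1)}2+\frac{\ln(q-1)}{2(q-2)}
\le\frac{\ln q}2+\frac1{2\sqrt{q-1}}
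<\frac{\ln q}2+\frac1{\sqrt q+1}\le\ln(1+\sqrt q).
\]
Throughout this interval Glauber dynamics mixes in $O(n\ln n)$ steps
\cite{Ale,BDC,MOS}. Bhatnagar and Randall \cite[Theorem 3]{BR} showed that
ordinary tempering can be exponentially slower than the Metropolis chain, on a
restricted state space and by comparing two exponential bounds. For the
dampened chains, Theorem \ref{thm:lattice} separates nearly linear from
exponential time on the full state space.

We have not optimized the polynomials. We also do not treat expanders with
$\beta d\to\infty$, or lattices outside the stated interval.

\section{Bounding the Gap by the Weights of the Modes}\label{sec:gap}

The two lemmas of this section hold on any regular graph and for both chains.
They follow the idea of persistence in \cite{WSH1,WSH2}. For $U\subset\Omega$
let $\partial U$ be the set of $x\in U$ with a neighbor outside $U$.

\begin{lemma}\label{lem:cut}
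For every nonempty $U$ and $0\le\theta_0<1$,
\[
\Gap\lesssim\frac{\rho_{\theta_0}(U)+\max_{\theta\ge\theta_0}\rho_\theta(\partial U)}{\rho_1(U)} .
\]
\end{lemma}

\begin{proof}
Let $b$ be the numerator and $j=\lfloor\theta_0M\rfloor$. For tempering take the
indicator of $U\times\{j+1,\dots,M\}$ as test function. For swapping take the
number of $i>j$ with $x_i\in U$. Either function changes only in a level move
across the boundary of $U$ above level $j$, or in a move that takes an element
of $U$ between levels $j$ and $j+1$. By \eqref{eq:adjacent}, both Dirichlet
forms are $O(b)$.

The first function has variance at least $\rho_1(U)/(M+1)^2$. The second has
variance $\sum_{i>j}\rho^{(i)}(U)(1-\rho^{(i)}(U))$. We may assume
$\rho^{(j+1)}(U)\le1/2$, since otherwise $b\ge c$ and there is nothing to prove.
Let $i$ be the last level with $\rho^{(i)}(U)\le1/2$. Either $i=M$, or
$\rho^{(i)}(U)\ge c$ by \eqref{eq:adjacent}. In both cases the variance is at
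least $c\rho_1(U)$.
\end{proof}

For the bound in the other direction we need no information about mixing away
from the modes. It is enough that configurations there can descend to level
$0$.

\begin{lemma}\label{lem:modes}
Suppose that a bounded number of sets $U_1,\dots,U_k$ satisfy the following,
for all $g$ and $\theta$.
\begin{enumerate}[(a)]
\item $\Var_{\rho_0}g\lesssim\cE_{\rho_0}(g)$.
\item $\min_{a\in\mathbb R}\sum_{x\in U_l}\rho_\theta(x)(g(x)-a)^2\lesssim\cE_{\rho_\theta}(g)$ for each $l$.
\item $\rho_\theta(x)\lesssim\rho_0(x)$ for every $x\notin\bigcup_lU_l$.
\end{enumerate}
Then $1/\Gap\lesssim K$, where
$K=\max_l\max_{\theta'\le\theta}\rho_\theta(U_l)/\rho_{\theta'}(U_l)$.
\end{lemma}

\begin{proof}
Given functions $f_0,\dots,f_j$ on $\Omega$, let $\bar f$ be the mean of $f_0$
under $\rho_0$, and let
\[
\cD_j=\sum_{i=0}^j\cE_{\rho^{(i)}}(f_i)+\sum_{i=1}^j\sum_x\rho^{(i)}(x)(f_i(x)-f_{i-1}(x))^2 .
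\]
We claim that
\begin{equation}\label{eq:claim}
\sum_x\rho^{(j)}(x)(f_j(x)-\bar f)^2\lesssim K\cD_j .
\end{equation}
Since $\ln Z_\theta$ is convex, $\rho_\theta(x)$ is log-concave in $\theta$. For
$x\notin\bigcup_lU_l$ and $i\le j$, condition (c) therefore gives
$\rho^{(i)}(x)\ge\min(\rho^{(0)}(x),\rho^{(j)}(x))\gtrsim\rho^{(j)}(x)$. Write
$f_j-\bar f=(f_0-\bar f)+\sum_i(f_i-f_{i-1})$. By Cauchy--Schwarz and (a), these
$x$ contribute $\lesssim\cD_j$ to \eqref{eq:claim}.

Next fix $U=U_l$, and let $a_i$ be the mean of $f_i$ under
$\rho^{(i)}(\cdot\mid U)$. By (b) and \eqref{eq:adjacent},
\[
\rho^{(i)}(U)(a_i-a_{i-1})^2\le3\sum_{x\in U}\rho^{(i)}(x)
\big[(a_i-f_i)^2+(f_i-f_{i-1})^2+(f_{i-1}-a_{i-1})^2\big]\lesssim\cD_j .
\]
By (a), also $\rho^{(0)}(U)(a_0-\bar f)^2\lesssim\cD_j$. Telescoping gives
$\rho^{(j)}(U)(a_j-\bar f)^2\lesssim K\cD_j$, and (b) at level $j$ completes the
proof of \eqref{eq:claim}.

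\smallskip
\noindent\underline{\bf Tempering:} Take $f_i=f(\cdot,i)$. By
\eqref{eq:adjacent}, $\cD_M$ is within a polynomial factor of the Dirichlet form
of $f$. Summing \eqref{eq:claim} over $j$ proves the lemma.

\smallskip
\noindent\underline{\bf Swapping:} Let $f$ be a function of $(x_0,\dots,x_M)$.
Its variance under the product measure is
$\sum_j\E\Var_{x_j}(\E_{x_0,\dots,x_{j-1}}f)$. Fix $j$ and $x_{j+1},\dots,x_M$.
Let $z=(z_0,\dots,z_{j-1})$ have law $\nu=\bigotimes_{i<j}\rho^{(i)}$, and for
$i\le j$ set
\[
f_i(x)=\E_\nu f(z_0,\dots,z_{i-1},x,z_i,\dots,z_{j-1},x_{j+1},\dots,x_M).
\]
Then $f_j=\E_{x_0,\dots,x_{j-1}}f$, so \eqref{eq:claim} bounds the variance in
question by $n^{O(1)}K\cD_j$. When $x$ is at level $i$, the stationary law of $z$
is $\nu_i=\bigotimes_{l\le j,\,l\ne i}\rho^{(l)}$. Defining $Z^{(-1)}$ by the same
formula as the other $Z^{(l)}$, we have
\[
\sum_z\frac{\nu(z)^2}{\nu_i(z)}=\prod_{l=i}^{j-1}\frac{Z^{(l-1)}Z^{(l+1)}}{(Z^{(l)})^2}
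=\frac{Z^{(i-1)}}{Z^{(i)}}\cdot\frac{Z^{(j)}}{Z^{(j-1)}}=O(1).
\]
So $(\E_\nu g)^2\le O(1)\E_{\nu_i}g^2$ for every $g$. Now $f_i(x)-f_i(x')$ is the
$\nu$-average of the change of $f$ in a level move, and $f_i(x)-f_{i-1}(x)$ is
the $\nu$-average of its change in a swap. Swaps are accepted with probability
at least $c$. Hence the average of $\cD_j$ over $x_{j+1},\dots,x_M$ is at most a
polynomial times the Dirichlet form of $f$. Sum over $j$.
\end{proof}

\section{Mixing on Expanders}\label{sec:exp}

Let $G$ be a $\delta$-expander. The smallest eigenvalue of $A$ is at most $-1$,
so $1/d\le\delta$. It follows that
\[
\|R\|\le2\delta,\qquad|Q|\le2\delta n,\qquad
r:=\sum_wR_{vw}^2=\frac1d-\frac1{n-1}\le4\delta^2 .
\]
Together with \eqref{eq:Phi}, this gives
\begin{equation}\label{eq:crude}
\Phi(x)\le n(F(p)+B\delta)+O(\ln n),\qquad
W_\theta(\Omega_\sigma)\lesssim e^{\theta n(F(p)+B\delta)} .
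\end{equation}
We write $C(p)=\operatorname{diag}(p)-pp^{\mathsf T}$ and $\kappa(p)=\tr C(p)^2$.

\subsection{The modes}
By Theorem \ref{thm:EW} and the implicit function theorem, there is
$\eta=\eta(q)>0$ such that, for $|B-B_c|\le\eta$, the $q+1$ maxima at $B_c$
continue smoothly to nondegenerate local maxima which include all the global
ones. In this range we call these $q+1$ points the {\em modes}, and we keep the
notation $p^o$. For other $B$, the modes are the global maxima. To a mode $p^*$
we attach the set $U(p^*)=\{x:|p(x)-p^*|\le\epsilon\}$. If $\epsilon$ is small,
compactness gives, uniformly in $B$,
\begin{equation}\label{eq:landscape}
\begin{aligned}
F(p)&\le F(p^*)-c|p-p^*|^2&&\text{if }|p-p^*|\le\epsilon,\\
F(p)&\le F_{\max}-c&&\text{if $p$ is farther than $\epsilon$ from every mode.}
\end{aligned}
\end{equation}
We choose $\eta$, then $\epsilon$, and last $\delta_0$. No constant depends on
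$\delta$. The next two lemmas are proved in Section \ref{sec:technical}.

\begin{lemma}\label{lem:local}
Conditions (a) and (b) of Lemma \ref{lem:modes} hold for the sets $U(p^*)$.
\end{lemma}

\begin{lemma}\label{lem:weight}
For each mode $p^*$ there is a Lipschitz function $m$ on $[0,1]$ with $m(0)=0$
such that $W_\theta(U(p^*))\approx e^{m(\theta)}$ and, almost everywhere,
\[
m'(\theta)=nF(p^*)+\tfrac12\theta B^2nr\,\big(\kappa(p^*)+O(\delta)\big).
\]
\end{lemma}

Condition (c) also holds. Indeed, outside the sets $U(p^*)$ we have
$\Phi\le nF_{\max}+O(\ln n)$ by \eqref{eq:crude} and \eqref{eq:landscape}, so
\eqref{eq:jensen} gives $\rho_\theta(x)\lesssim\binom n\sigma^{-1}\approx\rho_0(x)$.
The same bounds show that $Z_\theta\approx\max_{p^*}W_\theta(U(p^*))$. Thus Lemma
\ref{lem:modes} applies, and it remains to estimate $K$.

\subsection{Polynomial mixing outside the window}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
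If $|B-B_c|>\eta$, the modes are permutations of one another. Then
$\rho_\theta(U(p^*))\approx1$ and $K\lesssim1$.

Let $|B-B_c|\le\eta$. Let $\omega(\theta)$ be the function $m$ of $p^o$ minus the
function $m$ of $u$. With $\omega_\pm=\max(\pm\omega,0)$, we have
\begin{equation}\label{eq:odds}
\rho_\theta(U(u))\approx e^{-\omega_+(\theta)},\qquad
\rho_\theta(U(p^o))\approx e^{-\omega_-(\theta)} .
\end{equation}
Since $\omega(0)=0$, it follows that $K\lesssim1$ whenever $\omega$ is within
$O(1)$ of a monotone function. By Lemma \ref{lem:weight},
\[
\omega'(\theta)=na(B)-\theta nr\,(b(B)+O(\delta)),
\]
where $a(B)=F(p^o)-F(u)$ and $b(B)=\frac{B^2}2(\kappa(u)-\kappa(p^o))$.

We evaluate these functions at $B_c$. The matrix $C(u)$ has the eigenvalue $1/q$
with multiplicity $q-1$. The nonzero eigenvalues of $C(p^o)$ are $1/q$, once,
and $1/(q(q-1))$, with multiplicity $q-2$. Hence
$\kappa(u)-\kappa(p^o)=(q-2)^2/(q(q-1)^2)$, and
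\[
a(B_c)=0,\qquad a'(B_c)=\frac{|p^o|^2-|u|^2}2=\frac{(q-2)^2}{2q(q-1)},\qquad
b(B_c)=\frac{2\ln^2(q-1)}q .
\]
Put $N=\frac{\ln^2(q-1)}q\cdot\frac nd$. By \eqref{eq:y},
$na'(B_c)(B-B_c)=Ny$. Also $nb(B_c)/d=2N$.

Take $\eta$ so small that $a'$ and $b$ stay within $10\%$ of their values at
$B_c$. If $y\le0$, then $\omega'\le0$. If $y\ge3$, then
$\omega'\ge N(2.7-2.2-O(\delta))\ge0$. If $0\le y\le3$, then $B-B_c=O(\delta)$.
Since $nr=n/d+O(1)$, in this case
\begin{equation}\label{eq:slope}
\omega'(\theta)=N\big(y-2\theta+O(\delta)\big)+O(1).
\end{equation}
This is at least $-O(1)$ when $y\ge2+C_0\delta$, for a suitable $C_0$. So
$K\lesssim1$ in all the cases of the theorem.
\end{proof}

\subsection{Torpid mixing inside the window}
Integrating \eqref{eq:slope}, we obtain for $0\le y\le3$
\begin{equation}\label{eq:parabola}
\omega(\theta)=N\big(\theta(y-\theta)+O(\delta)\big)+O(1).
\end{equation}
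At $\theta=1$ the main term changes sign at $y=1$, which locates the transition
of $\pi_\beta$. For $1<y<2$ the ordered phase dominates at every positive
$\theta$, but the disordered phase is lightest at $\theta=y/2$ and then recovers.
A chain started there at the last level is trapped. This explains the second
half of the window.

\begin{proof}[Proof of Theorem \ref{thm:window}]
On $[0,1]$ the negative part of $\theta(y-\theta)$ is nondecreasing. If $y\ge2$,
so is the positive part. If $y<2$, the largest decrease of the positive part
is from $\theta=y/2$ to $\theta=1$, and it equals
\[
\frac{y^2}4-(y-1)_+=\frac14(1-|y-1|)^2 .
\]
The upper bound follows from \eqref{eq:odds}, \eqref{eq:parabola} and Lemma
\ref{lem:modes}.

The lower bound is trivial for $y\ge2$. For $y<2$ apply Lemma \ref{lem:cut} with
$U=U(u)$ and $\theta_0=y/2$. On $\partial U$ we have $|p-u|\ge\epsilon-2/n$. By
\eqref{eq:jensen}, \eqref{eq:crude} and \eqref{eq:landscape}, for
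$\theta\ge\theta_0$,
\[
\rho_\theta(\partial U)\lesssim e^{-c\theta n}\le e^{-Ny^2/4},
\]
where the last step uses $N=O(\delta n)$. By \eqref{eq:odds} and
\eqref{eq:parabola},
\[
\rho_{\theta_0}(U)\approx e^{-N(y^2/4+O(\delta))},\qquad
\rho_1(U)\approx e^{-N((y-1)_++O(\delta))}.
\]
Lemma \ref{lem:cut} now gives the matching bound.
\end{proof}

\subsection{Proofs of the technical lemmas}\label{sec:technical}
Let $\ell(h)=\ln\sum_ae^{h_a}$ and $s(h)=\nabla\ell(h)$, so that
$\nabla^2\ell(h)=C(s(h))$. This matrix has norm at most $1$, and all derivatives
of $s$ are bounded. We will write $\rho_\theta$ near a mode as a mixture of the
weakly interacting measures
\[
\mu_{t,h}(x)=\exp\big(\tfrac t2Q(x)+h\cdot\sigma(x)-\Lambda_t(h)\big),
\qquad0\le t\le B_0,
\]
where $\Lambda_t(h)$ is the normalization. Note that $\Lambda_0=n\ell$. Let
$x_{-v}$ denote the colors of the vertices other than $v$.

\begin{lemma}\label{lem:weak}
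Uniformly in $t$ and $h\in\mathbb R^q$,
\begin{enumerate}[(i)]
\item $\Var g\le2\sum_v\E\Var(g\mid x_{-v})$ under $\mu_{t,h}$, for every $g$;
\item $\nabla^2\Lambda_t(h)=n\big(C(s(h))+O(t\delta)\big)$;
\item $\partial_t\Lambda_t(h)=\frac12tnr\big(\kappa(s(h))+O(\delta)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By continuity assume $t>0$. The matrix $J=t(R+3\delta I)$ has spectrum in
$[t\delta,5t\delta]$, and we let it act on $(\mathbb R^q)^V$. Replacing $tR$ by $J$
does not change $\mu_{t,h}$, because $|X_v|=1$. Following \cite{BB}, given $x$ let
$\varphi$ be Gaussian with mean $JX$ and covariance $J$. The joint density is
proportional to
\[
\exp\big(h\cdot\sigma+\langle\varphi,X\rangle-\tfrac12\langle\varphi,J^{-1}\varphi\rangle\big).
\]
Given $\varphi$, the colors are thus independent with laws $s(h+\varphi_v)$. The
negative logarithm of the density of $\varphi$ has Hessian at least
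$(1/(5t\delta)-1)I$. Moreover
$|\nabla\E[g\mid\varphi]|^2=|\Cov(g,X\mid\varphi)|^2\le\Var(g\mid\varphi)$. The
Brascamp--Lieb inequality \cite{BL} and the law of total variance give
\begin{equation}\label{eq:twoscale}
\E\Var(g\mid\varphi)\le\Var g\le(1-5t\delta)^{-1}\,\E\Var(g\mid\varphi).
\end{equation}
By the Efron--Stein inequality, and because conditioning lowers the expected
variance,
\[
\E\Var(g\mid\varphi)\le\sum_v\E\Var(g\mid\varphi,x_{-v})\le\sum_v\E\Var(g\mid x_{-v}).
\]
This proves (i).

\smallskip
\noindent\underline{\bf Local fields:} Put $\xi_v=\sum_wR_{vw}X_w$. Then
$|\xi_v|\le2$, $\sum_v\xi_v=0$, and $\E[X_v\mid x_{-v}]=s(h+t\xi_v)$. Let $g$ be a
coordinate of $\xi_v-\E\xi_v$. Changing $x_w$ changes $g$ by at most $|R_{vw}|$,
and changes $g^2$ by at most $2|g||R_{vw}|+R_{vw}^2$. So (i) gives $\E g^2=O(r)$,
and then $\E g^4=O(r^2)$. Since the rows of $R$ sum to zero,
\[
\sum_v|\E\xi_v|^2\le4\delta^2\sum_w|\E X_w-s(h)|^2\le4\delta^2t^2\sum_w\E|\xi_w|^2 .
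\]
For small $\delta$ it follows that $\sum_v\E|\xi_v|^2=O(nr)$. Using $r\le4\delta^2$,
we conclude that
\begin{equation}\label{eq:moments}
\sum_v|\E\xi_v|^2=O(\delta^2nr),\qquad\sum_v\E|\xi_v|=O(\delta n),\qquad
\sum_v\E|\xi_v|^3=O(\delta nr).
\end{equation}

\noindent\underline{\bf Linear functions:} Write $C=C(s(h))$. We have
$\varphi_v=t\xi_v+3t\delta X_v+\zeta_v$, where $\zeta_v$ is a centered Gaussian with
covariance $3t\delta I$, independent of $x$. Expanding to second order in
$\zeta_v$ shows that $\E\,C(s(h+\varphi_v))=C+O(t\delta+t\E|\xi_v|)$. For any vectors
$b_v\in\mathbb R^q$, \eqref{eq:twoscale} therefore yields
\begin{equation}\label{eq:linear}
\Var\sum_v\langle b_v,X_v\rangle=\sum_v\langle b_v,Cb_v\rangle
+O\Big(t\sum_v|b_v|^2(\delta+\E|\xi_v|)\Big).
\end{equation}
Taking all $b_v$ equal and using \eqref{eq:moments} proves (ii).

For (iii), the identity $\sum_v\xi_v=0$ and Taylor's theorem give
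\[
2\partial_t\Lambda_t=\E Q=\sum_v\E\langle s(h+t\xi_v)-s(h),\xi_v\rangle
=t\sum_v\E\langle\xi_v,C\xi_v\rangle+O(t^2\delta nr).
\]
Write $C=\sum_{j=1}^qc_jc_j^{\mathsf T}$. Apply \eqref{eq:linear} to
$\langle c_j,\xi_v\rangle$, for which $b_w=R_{vw}c_j$, and sum over $j$ and $v$. By
\eqref{eq:moments}, the result is
$\sum_v\E\langle\xi_v,C\xi_v\rangle=nr(\tr C^2+O(\delta))$.
\end{proof}

\begin{lemma}\label{lem:mixture}
Let $\cB\subset T$ be a ball of radius at most $n$, let $\Xi$ be concave on $\cB$,
and let $\nu=\int_\cB\mu_{t,h}e^{\Xi(h)}\,dh$. Then
$\min_a\sum_x\nu(x)(g(x)-a)^2\lesssim\cE_\nu(g)$.
\end{lemma}

\begin{proof}
Normalize $\nu$, and regard $h$ as random with density proportional to $e^\Xi$.
A log-concave probability measure on a ball of radius at most $n$ has
Poincar\'e constant $O(n^2)$ \cite{Bob}. Also
$|\nabla\E[g\mid h]|^2\le|\Cov(g,\sigma\mid h)|^2\le n^2\Var(g\mid h)$. By Lemma
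\ref{lem:weak}(i),
\[
\Var g\lesssim\E\Var(g\mid h)\le2\sum_v\E\Var(g\mid h,x_{-v})
\le2\sum_v\E\Var(g\mid x_{-v})\le2\cE_\nu(g).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemmas \ref{lem:local} and \ref{lem:weight}]
We use repeatedly that an $O(n)$-Lipschitz function $f$ on a ball
$\cB\subset T$, of radius between $c$ and $n$, satisfies
$\int_\cB e^f\approx e^{\max f}$.

\smallskip
\noindent\underline{\bf Level zero:} In Lemma \ref{lem:mixture} take $t=0$,
$\Xi=0$ and the ball of radius $n$ about the origin. Then
$\nu(x)=\int_\cB e^{n(h\cdot p-\ell(h))}dh$. The exponent is at most $-nS(p)$. It is
at least $-nS(p)-O(1)$ when $s(h)=(1-\frac1n)p+\frac1nu$, and this $h$ has norm
$O(\ln n)$. So $\nu\approx\rho_0$, which proves (a).

\smallskip
\noindent\underline{\bf The mixture at a mode:} Fix a mode $p^*$, and put
$U=U(p^*)$. Let $h^*\in T$ satisfy $s(h^*)=p^*$, and let $\cB\subset T$ be the ball
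of radius $\epsilon_0$ about $h^*$. The constant $\epsilon_0$ is chosen before
$\epsilon$. Define
\[
\Psi_\theta(p)=\theta F(p)-S(p),\qquad
\Psi^*_\theta(h)=\max_p\big(h\cdot p-\Psi_\theta(p)\big).
\]
By \eqref{eq:Phi}, $W_\theta(x)\approx e^{n\Psi_\theta(p)+\theta BQ(x)/2}$. The
function $\Psi_\theta=-(1-\theta)S+\theta B|p|^2/2$ is $\min(1,B)$-strongly convex,
and $\nabla\Psi_\theta(p^*)=h^*$. So the maximizer $z=z_\theta(h)$ in the definition
of $\Psi_\theta^*$ satisfies $|z-p^*|=O(|h-h^*|)$. For small $\epsilon_0$ and
$h\in\cB$, it is interior and $\nabla^2F(z)\preceq-cI$.

The equation $\nabla\Psi_\theta(z)=h$ says that $z=s(h-\theta\nabla F(z))$, and hence
$|z-s(h)|=O(\theta\epsilon_0)$. As operators on $T$ we have
$-\nabla^2S(z)=C(z)^{-1}$. Using $(I-Y)^{-1}\succeq I+Y$ for $Y\prec I$, we get
\[
\nabla^2\Psi^*_\theta(h)=\big(C(z)^{-1}+\theta\nabla^2F(z)\big)^{-1}
\succeq C(z)+c\theta I\succeq C(s(h))+(c-O(\epsilon_0))\theta I .
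\]
For small $\epsilon_0$, the function $\Gamma_\theta=\ell-\Psi_\theta^*$ thus has
Hessian at most $-c\theta I$ on $\cB$. At $h^*$ its gradient vanishes and its value
is $\theta F(p^*)$. Therefore
\begin{equation}\label{eq:Gamma}
\Gamma_\theta(h)\le\theta F(p^*)-c\theta|h-h^*|^2\qquad(h\in\cB).
\end{equation}
By Lemma \ref{lem:weak}(ii), the function
$\Xi_\theta(h)=\Lambda_{\theta B}(h)-n\Psi^*_\theta(h)$ is concave on $\cB$ when
$\delta$ is small. So Lemma \ref{lem:mixture} applies to
\[
\nu(x)=\int_\cB\mu_{\theta B,h}(x)e^{\Xi_\theta(h)}dh
=e^{\theta BQ(x)/2}\int_\cB e^{n(h\cdot p-\Psi^*_\theta(h))}dh .
\]
We always have $h\cdot p-\Psi_\theta^*(h)\le\Psi_\theta(p)$, with equality at
$h=\nabla\Psi_\theta(p)$. For small $\epsilon$, this point lies in $\cB$ whenever
$|p-p^*|\le\epsilon$. Hence $\nu\lesssim W_\theta$ on $\Omega$ and
$\nu\approx W_\theta$ on $U$. Lemma \ref{lem:mixture} gives
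\[
\min_a\sum_{x\in U}W_\theta(x)(g(x)-a)^2\lesssim\cE_\nu(g)\lesssim\cE_{W_\theta}(g),
\]
which is (b).

\smallskip
\noindent\underline{\bf The weight of a mode:} Put
$m(\theta)=\max_\cB\Xi_\theta$. Then $m(0)=0$ and $\nu(\Omega)\approx e^{m(\theta)}$.
To see that $W_\theta(U)\approx e^{m(\theta)}$, it suffices to show that
$\nu(\Omega\setminus U)\lesssim W_\theta(U)$. Let $|p-p^*|>\epsilon$ and $h\in\cB$, so
that $|p-s(h)|+|h-h^*|>\epsilon$. By Pinsker's inequality and \eqref{eq:Gamma},
\[
S(p)+h\cdot p-\Psi_\theta^*(h)=\Gamma_\theta(h)-\sum_ap_a\ln\frac{p_a}{s_a(h)}
\le\theta\big(F(p^*)-c\epsilon^2\big).
\]
Since $|Q|\le2\delta n$, for small $\delta$ we obtain
$\nu(\Omega\setminus U)\lesssim e^{\theta nF(p^*)}\lesssim W_\theta(U)$. The last step
is \eqref{eq:jensen}.

It remains to differentiate $m$, which is Lipschitz because $\Xi$ is smooth.
Integrating Lemma \ref{lem:weak}(iii) in $t$ gives
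\[
\Xi_\theta(h)=n\Gamma_\theta(h)+\tfrac14\theta^2B^2nr\big(\kappa(s(h))+O(\delta)\big).
\]
Let $\theta>0$, and let $\hat h$ maximize $\Xi_\theta$. Comparing with $h^*$ and using
\eqref{eq:Gamma}, we find $|\hat h-h^*|^2=O(\theta r(|\hat h-h^*|+\delta))$. Hence
$|\hat h-h^*|^2=O(\theta r\delta)$. It follows that
$F(z_\theta(\hat h))=F(p^*)+O(\theta r\delta)$ and
$\kappa(s(\hat h))=\kappa(p^*)+O(\delta)$. Finally,
$\partial_\theta\Psi^*_\theta(h)=-F(z_\theta(h))$. So wherever $m$ is differentiable,
\[
m'(\theta)=(\partial_\theta\Xi_\theta)(\hat h)
=nF(z_\theta(\hat h))+\tfrac12\theta B^2nr\big(\kappa(s(\hat h))+O(\delta)\big),
\]
and the lemma follows.
\end{proof}

\section{Dampening Can Create a First Order Transition}\label{sec:lattice}

We now prove Theorem \ref{thm:lattice}. Constants may depend on $q$, $D$ and
$\beta$. The uniform vector $u$ dominates at $\theta=1$ and does not dominate for
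small $\theta>0$. We will show that, as $\theta$ decreases, it loses its dominance
while it is still locally stable. The reason is a cubic term in the free
energy, whose coefficient is proportional to the variance of a cluster size.

\subsection{Preliminaries}
Let $I(p)=\ln q-S(p)$ and $\ell_0=\ell-\ln q$. Then
\begin{equation}\label{eq:tilt}
\rho_\theta(x)\approx\frac{\pi_{\theta\beta}(x)e^{n(1-\theta)I(p)}}{Y_\theta},
\qquad Y_\theta=\sum_x\pi_{\theta\beta}(x)e^{n(1-\theta)I(p)}\ge1 .
\end{equation}
Let $\E_\theta$ denote expectation in the random-cluster model on the torus with
cluster weight $q$ and edge parameter $1-e^{-\theta\beta}$. We use its standard
monotonicity and domain Markov properties \cite{Gri}. Let $\cC_v$ be the cluster
of $v$, and put $\chi_\theta=\E_\theta|\cC_v|$. A sample of $\pi_{\theta\beta}$ is
obtained by coloring the clusters independently and uniformly. So for $h\in T$,
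\begin{equation}\label{eq:ES}
\sum_x\pi_{\theta\beta}(x)e^{h\cdot\sigma}=\E_\theta\exp\sum_v\psi_v,\qquad
\psi_v=\frac{\ell_0(|\cC_v|h)}{|\cC_v|}.
\end{equation}
Since $\ell_0$ is convex and nonnegative on $T$ and vanishes at $0$, the variable
$\psi_v$ increases with $|\cC_v|$. Also $0\le\psi_v\le|h|$.

Duminil-Copin, Raoufi and Tassion \cite[Theorem 1.2]{DRT} proved that for
$\beta<\beta_c(D)$, under the wired random-cluster measure on a ball of radius
$k$, the center is connected to the boundary with probability $O(e^{-c_0k})$ for
some $c_0>0$. For $D=1$ this is elementary. By monotonicity the bound holds at
$\theta\beta$ for all $\theta\le1$. It also holds on the torus for $k\le L/3$.
Hence each moment of $|\cC_v|$ is bounded, uniformly in $\theta$ and $L$.

\subsection{Loss of dominance}

\begin{lemma}\label{lem:small}
There is a constant $\theta_1\in(0,1)$ such that $Y_{\theta_1}\ge e^{cn}$.
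\end{lemma}

\begin{proof}
Changing one color changes $\beta H$ by at most $B$, and the mean of $\beta H$
under the uniform measure is $Bn/(2q)$. The bounded differences inequality gives
$Z(\theta\beta)\le q^n\exp(\theta Bn/(2q)+\theta^2B^2n/8)$. Since
$Z_\theta\approx Z(\theta\beta)q^{-n(1-\theta)}Y_\theta$, \eqref{eq:jensen} yields
\[
Y_\theta\gtrsim\exp\big(\theta n(F_{\max}-F(u))-\theta^2B^2n/8\big).
\]
As $B>B_c$, we have $F_{\max}>F(u)$. Take $\theta_1$ small.
\end{proof}

\begin{lemma}\label{lem:cubic}
There is a constant $\eta\in(0,\frac12)$ such that $Y_\theta\ge e^{cn}$ whenever
$\theta\ge\theta_1$ and $(1-\theta)\chi_\theta\ge1-\eta$.
\end{lemma}

\begin{proof}
Put $\alpha=1-\theta$ and $\zeta=\alpha|\cC_v|$. For $h\in T$ we have
$I(p)\ge h\cdot p-\ell_0(h)$. Applying \eqref{eq:ES} to $\alpha h$ and using
Jensen's inequality,
\[
\frac1n\ln Y_\theta\ge\alpha\Big(\E_\theta\frac{\ell_0(\zeta h)}\zeta-\ell_0(h)\Big).
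\]
Take $h=\lambda(e_1-u)$ with $\lambda>0$. Then
$\ell_0(h)=a_2\lambda^2+a_3\lambda^3+O(\lambda^4)$ for all $\lambda$, where
$a_2=\frac{q-1}{2q^2}$ and $a_3=\frac{(q-1)(q-2)}{6q^3}>0$. The right side is therefore
\[
\alpha\big[a_2\lambda^2(\E_\theta\zeta-1)+a_3\lambda^3(\E_\theta\zeta^2-1)+O(\lambda^4)\big]
\ge\alpha\big[a_3\lambda^3(\Var\zeta-2\eta)-a_2\lambda^2\eta-O(\lambda^4)\big].
\]
The hypothesis gives $\alpha\ge1/(2\chi_\theta)\ge c$. For $\theta\ge\theta_1$, the
probability that $v$ is isolated is bounded away from $0$ and $1$. Hence
$\Var\zeta\ge c$. Choose $\lambda$ small, and then $\eta$ smaller.
\end{proof}

\subsection{Local stability}

\begin{lemma}\label{lem:mgf}
Let $\epsilon>0$ be small and $L$ large in terms of $\epsilon$. For all $\theta$ and
all $h\in T$ with $|h|\le q\epsilon$,
\[
\frac1n\ln\sum_x\pi_{\theta\beta}(x)e^{h\cdot\sigma}\le\frac{\chi_\theta|h|^2}{2q}+O(\epsilon^{5/2}).
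\]
\end{lemma}

\begin{proof}
Let $k=\lceil2c_0^{-1}\ln(1/\epsilon)\rceil$. Define $\psi'_v=|h|$ if $v$ is connected
to the boundary of the ball of radius $k$ around it, and $\psi'_v=\psi_v$
otherwise. Then $\psi_v'\ge\psi_v$, and $\psi'_v$ is an increasing function of the
edges in the ball. Write $\E^w$ for the wired measure on the ball.

Greedily partition $V$ into $k'=(4k+1)^D$ classes, so that the balls around the
vertices of one class are disjoint. We apply H\"older's inequality across the
classes, as in \cite{Jan}. Within a class, the law of each ball given the edges
outside it is dominated by the wired measure. Hence
\[
\frac1n\ln\E_\theta\exp\sum_v\psi'_v\le\frac1{k'}\ln\E^we^{k'\psi'_v}\le e^{k'|h|}\,\E^w\psi'_v .
\]
Under the wired measure, condition on the set of vertices connected to the
boundary. The edges among the remaining vertices then follow a free measure,
which is dominated by the measure on the torus. Therefore
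\[
\E^w\psi_v'\le\E_\theta\psi_v+O(|h|e^{-c_0k})=\frac{\chi_\theta|h|^2}{2q}+O(\epsilon^3).
\]
Here we used $\ell_0(h)=|h|^2/(2q)+O(|h|^3)$ on $T$, and the bound on
$\E_\theta|\cC_v|^2$. Since $k'|h|=O(\epsilon^{1/2})$, the lemma follows from
\eqref{eq:ES}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lattice}]
Let $\theta_0$ be the largest $\theta\in[\theta_1,1]$ with
$(1-\theta)\chi_\theta\ge1-\eta$, or let $\theta_0=\theta_1$ if there is none. Then
$\theta_0<1$. Lemmas \ref{lem:small} and \ref{lem:cubic} give
$Y_{\theta_0}\ge e^{c_1n}$ for a constant $c_1>0$. By continuity,
$(1-\theta)\chi_\theta\le1-\eta$ for every $\theta\ge\theta_0$. We apply Lemma
\ref{lem:cut} to $U=\{x:|p-u|\le\epsilon\}$, for a small constant $\epsilon$.

First, $I(p)\le q|p-u|^2$. So \eqref{eq:tilt} gives
$\rho_{\theta_0}(U)\lesssim e^{n(q\epsilon^2-c_1)}\le e^{-cn}$.

Second, let $\theta\ge\theta_0$ and $\epsilon-2/n\le|p-u|\le\epsilon$. Apply Markov's
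inequality and Lemma \ref{lem:mgf} with $h=q(p-u)/\chi_\theta$. Since
$I(p)=\frac q2|p-u|^2+O(\epsilon^3)$,
\[
\frac1n\ln\pi_{\theta\beta}(\Omega_\sigma)+(1-\theta)I(p)
\le-\frac q2|p-u|^2\Big(\frac1{\chi_\theta}-(1-\theta)\Big)+O(\epsilon^{5/2})
\le-c\epsilon^2 .
\]
As $Y_\theta\ge1$, we get $\rho_\theta(\partial U)\lesssim e^{-c\epsilon^2n}$.

Third, under $\pi_\beta$ the mean of $|\sigma-nu|^2$ is $(1-1/q)n\chi_1=O(n)$. So
$\rho_1(U)\ge1/2$ by Chebyshev's inequality. Lemma \ref{lem:cut} now shows that
both chains have spectral gap at most $e^{-cn}$.
\end{proof}

\end{document}
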